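# A short proof that the Goldfarb–Idnani dual method solves strictly convex quadratic programs

Claude

*Autonomous unpublished manuscript*

Goldfarb and Idnani proved that, in exact arithmetic, their dual algorithm either solves a positive definite quadratic program with linear inequality constraints or detects its infeasibility, in finitely many steps. A shorter proof of this theorem is given. After one induction on the steps of the algorithm, the increase of the objective, the optimality test and the infeasibility test all follow from a single inequality. The proof needs no formula for the change in the objective and no separate theorem for a linearly dependent entering constraint. Like the original, it allows any choice of violated constraint and makes no assumption of nondegeneracy.

*Key words:* Positive Definite Quadratic Programming, Dual Algorithms, Active Set Methods, Finite Termination.

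## 1. Introduction

This note deals with the quadratic program

$$\text{minimize}\quad f(x)=a^{\mathrm T}x+\tfrac12x^{\mathrm T}Gx, \tag{1.1a}$$

$$\text{subject to}\quad s_i(x)\equiv n_i^{\mathrm T}x-b_i\ge0,\qquad i=1,\dots,m, \tag{1.1b}$$

in which $x\in\mathbb R^n$ and the matrix $G$ is symmetric and positive definite. The constraints may be linearly dependent, degenerate or inconsistent. All arithmetic is taken to be exact.

The dual method of Goldfarb and Idnani [5] starts at the unconstrained minimizer of $f$ and enforces violated constraints one at a time, releasing earlier ones as their multipliers fall to zero. The main theorem of their paper [5, Theorem 3] says that the method stops after finitely many steps with a correct answer.

The original proof has two branches, according to whether the normal of the entering constraint is independent of the active normals. Boland [3] extended the method to semidefinite $G$, and Forsgren, Gill and Wong [4] analyzed related methods in a more general setting. The closest treatment to ours is the recent one of Schmelzer and Stoll [7], who follow the multipliers along a step in a way that covers both branches. Both [5] and [7] prove progress by computing the exact increment of $f$, and both use further arguments for optimality and for infeasibility.

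Our proof combines these three arguments into one. At every iterate, the gradient of $f$ is a nonnegative combination of the normals of certain constraints. By strict convexity, $f$ is larger at any other point where none of these constraints has a smaller slack. Every feasible point has this property, and *so does the next iterate*. Thus the inequality that certifies optimality also proves progress. It proves infeasibility too, when a multiplier can be increased without limit.

Section 2 contains the inequality and the formulas for the step direction. Section 3 states the algorithm and proves the theorem. These two sections use no outside results. In Section 4 the proof is compared with earlier ones and its ingredients are credited. Section 5 contains some remarks, and the appendix gives an example showing that the induction alone does not imply termination.

## 2. Basic inequality and preliminaries

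Write $g(x)=Gx+a$ for the gradient of $f$. For a set $A$ of constraint indices, let $\mathrm P(A)$ be the problem of minimizing $f$ subject to $s_i\ge0$ for $i\in A$.

**Definition 1.** A point $x$ is *supported* by an index set $W$, with multipliers $u_i$, if

$$g(x)=\sum_{i\in W}u_in_i\qquad\text{and}\qquad u_i\ge0\ \text{ for all } i\in W. \tag{2.1}$$

The constraints in $W$ need not be satisfied at $x$, and their normals need not be independent.

**Lemma 1.** *If* (2.1) *holds, then for every $y\ne x$*

$$f(y)-f(x)>\sum_{i\in W}u_i\,[\,s_i(y)-s_i(x)\,]. \tag{2.2}$$

**Proof.** The right side equals $g(x)^{\mathrm T}(y-x)$. The left side exceeds this by $\frac12(y-x)^{\mathrm T}G(y-x)>0$. ∎

The algorithm uses the following direction. Suppose that the normals $n_i$, $i\in A$, are linearly independent, and let $N$ be the matrix with these columns. For $p\notin A$ put

$$r=(N^{\mathrm T}G^{-1}N)^{-1}N^{\mathrm T}G^{-1}n_p,\qquad z=G^{-1}(n_p-Nr). \tag{2.3}$$

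The components of $r$ are indexed by $A$, and $z=G^{-1}n_p$ if $A$ is empty. Then

$$Gz=n_p-Nr,\qquad N^{\mathrm T}z=0,\qquad n_p^{\mathrm T}z=z^{\mathrm T}Gz. \tag{2.4}$$

The first two equations are immediate from (2.3), and the third follows on multiplying the first by $z^{\mathrm T}$. In particular, $n_p^{\mathrm T}z>0$ unless $z=0$.

## 3. The dual algorithm and its finite termination

**Dual algorithm** (Goldfarb and Idnani [5]).

*Step 0.* Set $x\leftarrow-G^{-1}a$ and $A\leftarrow\emptyset$.

*Step 1.* If $s_i(x)\ge0$ for all $i\notin A$, stop and declare $x$ optimal. Otherwise choose any $p\notin A$ with $s_p(x)<0$, and set $u_p\leftarrow0$.

*Step 2.*

(a) Compute $r$ and $z$ from (2.3).

(b) Let $t=\min(t_1,t_2)$, where

$$t_1=\min\{u_i/r_i : i\in A,\ r_i>0\},\qquad t_2=-s_p(x)/n_p^{\mathrm T}z .$$

Here $t_1=\infty$ if no $r_i$ is positive, and $t_2=\infty$ if $z=0$.

(c) If $t=\infty$, stop and declare the problem infeasible. Otherwise set

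$$x\leftarrow x+tz,\qquad u_p\leftarrow u_p+t,\qquad u_i\leftarrow u_i-tr_i\quad(i\in A).$$

If $t=t_2$ (a *full step*), add $p$ to $A$ and go to Step 1. If $t<t_2$ (a *partial step*), remove from $A$ any one index $k$ attaining the minimum $t_1$, and repeat Step 2 with the same $p$.

In the notation of [5], $z=Hn^+$ and $r=N^*n^+$. The purely dual step 2(c)(ii) of that paper is the partial step with $z=0$. We have omitted only the running value of $f$, on which no decision depends (see Section 5).

From now on, $W$ denotes $A$ on entry to Step 1, and $A\cup\{p\}$ on entry to Step 2.

**Lemma 2.** *The algorithm is well defined, and on every entry to Step 1 or Step 2:*

(i) *$x$ is supported by $W$ with the current multipliers;*

(ii) *$s_i(x)=0$ for all $i\in A$, and the normals $n_i$, $i\in A$, are linearly independent;*

(iii) *$s_p(x)<0$, if the entry is to Step 2.*

**Proof.** The assertions hold after Step 0, where $g(x)=0$. Step 1 preserves (i) and (ii) and establishes (iii).

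Suppose that they hold on entry to Step 2. Then $r$ and $z$ are defined by (ii), $t_1\ge0$ by (i), and $t_2>0$ by (iii) and (2.4). For every finite $\theta$ with $0\le\theta\le t$, (2.4) gives

$$g(x+\theta z)=\sum_{i\in A}(u_i-\theta r_i)\,n_i+(u_p+\theta)\,n_p, \tag{3.1}$$

$$s_i(x+\theta z)=s_i(x)=0\quad(i\in A),\qquad s_p(x+\theta z)=s_p(x)+\theta\,n_p^{\mathrm T}z\ge s_p(x). \tag{3.2}$$

The coefficients in (3.1) are nonnegative, because $0\le\theta\le t_1$.

If $t$ is finite, take $\theta=t$. In a partial step the coefficient of $n_k$ becomes zero, so removing $k$ preserves (i), and $s_p$ stays negative because $t<t_2$. In a full step $W$ is unchanged and $s_p$ becomes zero. Moreover $n_p$ is then independent of the columns of $N$, since $z$ is orthogonal to them but not to $n_p$. ∎

**Theorem 1** (Goldfarb and Idnani). *Whatever choices of $p$ and $k$ are made, the dual algorithm applied to* (1.1) *stops after finitely many steps. If it stops in Step 1, then $x$ is the unique solution of* (1.1). *If it stops in Step 2, then $\mathrm P(A\cup\{p\})$, and hence* (1.1), *has no feasible point.*

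**Proof.** We apply (2.2) three times.

*Optimality.* On any entry to Step 1, let $y\ne x$ be feasible for $\mathrm P(A)$. By (ii) every bracket in (2.2) is nonnegative, so $f(y)>f(x)$. Thus $x$ is the unique solution of $\mathrm P(A)$. If the algorithm stops here, $x$ satisfies all the other constraints as well, and so it is the unique solution of (1.1).

*Infeasibility.* If $t=\infty$, then $z=0$, and (3.1) supplies nonnegative multipliers at the same point $x$ for every $\theta\ge0$. Suppose that $y$ is feasible for $\mathrm P(A\cup\{p\})$. Every bracket in (2.2) is then nonnegative, and the one for $p$ is at least $|s_p(x)|>0$. Hence $f(y)-f(x)>\theta\,|s_p(x)|$ for all $\theta\ge0$, which is impossible.

*Termination.* In a step that moves $x$, let $y=x+tz$. By (3.2) every bracket in (2.2) is nonnegative, so the move strictly increases $f$. Between consecutive entries to Step 1 the point does move, since $s_p(x)$ passes from a negative value to zero. But at Step 1 the set $A$ determines $x$, as the solution of $\mathrm P(A)$. So no set $A$ occurs there twice, and there are fewer than $2^m$ full steps. Partial steps cannot outnumber full steps, since each removes an index that a full step added. ∎

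## 4. Relationship to other proofs

Table 1 shows where each part of the work is done in the original paper, in the note of Schmelzer and Stoll, and here. The numbers in each column refer to the paper at its head.

**Table 1.** Comparison of three proofs

| Task | Goldfarb and Idnani [5] | Schmelzer and Stoll [7] | This note |
|---|---|---|---|
| Invariants of a step | Lemma 1 and Theorem 1 if $n_p$ is independent; Theorem 2 if not | Lemma 4.1, Propositions 4.2 and 6.1 | (2.4) and Lemma 2 |
| Increase of $f$ | Exact increment, Theorem 1 | Exact increment, Proposition 4.3 | Lemma 1 |
| Optimality, and $A$ determines $x$ | Optimality conditions, quoted | Propositions 2.1 and 2.2 | Lemma 1 |
| Infeasibility | Sign argument, Theorem 2 | Farkas certificate, Proposition 5.3 | Lemma 1 |

In their analysis, Goldfarb and Idnani define the multipliers by applying a pseudo-inverse of $[N\ \ n_p]$ to the gradient. This requires $n_p$ to be independent of the active normals. They therefore introduce V-triples, for which this condition holds, and use an exchange argument to reach a V-triple when it fails. Definition 1 asks for no independence, so neither device is needed here.

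Two ideas of our proof come from [5]. One is the final count, in which an active set cannot recur because $f$ has increased. The other is the remark, made after Definition 1 of that paper, that the point of a V-triple solves the subproblem in which constraint $p$ is translated to pass through it. That remark is not used there to prove ascent. Our ascent argument amounts to observing that the next iterate is feasible for the translated subproblem.

Schmelzer and Stoll already avoid the exchange argument. Equations (2.4) and (3.1) appear in their Lemma 4.1 and Proposition 4.2, and go back to Lemma 1 of [5]. We therefore claim no novelty for Lemma 2. Their Proposition 2.1 is the classical proof of optimality from the gradient inequality, which is our first use of (2.2). The saving over their treatment is that the same inequality also replaces the closed-form solution of the subproblem, the increment formula and the Farkas certificate. They describe their finiteness result, Proposition 5.2, as conditional on nondegeneracy, whereas Theorem 1 has no such condition. Their note also covers equality constraints and matrix factorizations, which are outside the theorem considered here.

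Another route is to regard the algorithm as a primal active set method applied to the dual program; see [5, Section 7] and Arnström and Axehill [1]. One must then establish the equivalence and prove termination of the primal method for a Hessian that may be singular. Our infeasibility argument is the weak duality argument natural to that route (compare Arnström, Bemporad and Axehill [2, Lemma 5]), written without forming the dual. Finally, the device of placing each iterate in a set over which its predecessor is optimal is familiar from outer approximation methods such as that of Haugazeau [6].

## 5. Observations

Degeneracy needs no special attention in the proof. A partial step may have length zero, or may change only the multipliers. The termination argument uses only that no step lowers $f$, that every move raises it, and that a violated constraint cannot become tight unless the point moves.

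The algorithm in [5] also keeps a running value of the objective, starting from $f(x)=\frac12a^{\mathrm T}x$ at $x=-G^{-1}a$. Theorem 1 does not need the update formula, but it is easily recovered. By (2.1) and (2.4), $g(x)^{\mathrm T}z=u_p\,n_p^{\mathrm T}z$, and therefore

$$f(x+tz)-f(x)=t\,n_p^{\mathrm T}z\,\bigl(u_p+\tfrac12t\bigr),$$

where $u_p$ is the multiplier before the step.

The two lemmas use different hypotheses. Lemma 1 is the strict gradient inequality, and so holds for any differentiable strictly convex $f$. Lemma 2 uses only that $g(x)=Gx+a$ with $z^{\mathrm T}Gz>0$ for $z\ne0$. It does not use the symmetry of $G$, that is, the fact that $g$ is a gradient. Without symmetry the algorithm can cycle, as the appendix shows, so the algebra of Lemma 2 cannot by itself prove termination.

## Appendix: An example

This example is modelled on the cyclic examples known for pivoting methods in linear complementarity; see Stickney and Watson [8]. Take $a=0$, the constraints $x_i\ge2$ for $i=1,2,3$, and the nonsymmetric matrix $G$ with

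$$G^{-1}=\begin{bmatrix}2&3&0\\0&2&3\\3&0&2\end{bmatrix}.$$

Since $v^{\mathrm T}G^{-1}v=\frac12\|v\|^2+\frac32(v_1+v_2+v_3)^2$, we have $z^{\mathrm T}Gz>0$ for all $z\ne0$. Hence Lemma 2 holds with $g(x)=Gx$. If $p=1$ is chosen first, the algorithm proceeds as in Table A.1.

**Table A.1.** The first three steps

| $x$ | $A$ | $p$ | $z$ | $t_1$ | $t_2$ | Result |
|---|---|---|---|---|---|---|
| $(0,0,0)$ | $\emptyset$ | 1 | $(2,0,3)$ | $\infty$ | $1$ | add 1, with $u_1=1$ |
| $(2,0,3)$ | $\{1\}$ | 2 | $(0,2,-\frac92)$ | $\frac23$ | $1$ | remove 1, with $u_2=\frac23$ |
| $(2,\frac43,0)$ | $\emptyset$ | 2 | $(3,2,0)$ | $\infty$ | $\frac13$ | add 2, with $u_2=1$ |

We now have $x=(3,2,0)$, $A=\{2\}$ and $u_2=1$. This is the state reached after the first step, with the indices shifted cyclically. The data are invariant under that shift, so the active sets $\{1\},\{2\},\{3\}$ recur forever.

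## References

[1] D. Arnström and D. Axehill, "A unifying complexity certification framework for active-set methods for convex quadratic programming", arXiv:2003.07605 (2020).

[2] D. Arnström, A. Bemporad and D. Axehill, "A dual active-set solver for embedded quadratic programming using recursive $LDL^{\mathrm T}$ updates", arXiv:2103.16236 (2021).

[3] N.L. Boland, "A dual-active-set algorithm for positive semi-definite quadratic programming", *Mathematical Programming* 78 (1996) 1–27.

[4] A. Forsgren, P.E. Gill and E. Wong, "Primal and dual active-set methods for convex quadratic programming", *Mathematical Programming* 159 (2016) 469–508.

[5] D. Goldfarb and A. Idnani, "A numerically stable dual method for solving strictly convex quadratic programs", *Mathematical Programming* 27 (1983) 1–33.

[6] Y. Haugazeau, "Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes", Thèse, Université de Paris (Paris, 1968).

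[7] T. Schmelzer and M. Stoll, "Goldfarb–Idnani revisited: Invariants, certificates, and the limits of guessing", arXiv:2608.30933 (2026).

[8] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem", *Mathematics of Operations Research* 3 (1978) 322–333.
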